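# A Short Proof of the $\mathcal O(1/k^2)$ Dual Rate of an Accelerated Method of Multipliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Fazlyab, Koppel, Ribeiro, and Preciado proved an $\mathcal O(1/k^2)$ bound on the dual suboptimality and squared constraint violation of an accelerated method of multipliers, for convex objectives that need not be smooth or strongly convex. We give a short, self-contained proof under the hypotheses on which theirs relies: an optimal multiplier exists, the subproblems have minimizers, and the mirror map is 1-strongly convex. We show that the dual ascent step advances at least as far along the new constraint residual as the weighted mirror step. The rate then follows from one induction on affine functions. The proof uses no derivative of the dual function, no three-point identity, and no Young inequality. The same induction gives the $\mathcal O(1/k^3)$ rate of the accelerated dual Newton method, for strongly convex objectives with Lipschitz Hessian and mirror maps that are 1-uniformly convex of order three.**

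## I. Introduction

Consensus, network flow, and predictive control all lead to problems of the form

$$p^\star=\inf_{x\in\mathbb R^n}\{f(x)\colon Ax=b\}, \tag{1}$$

where $f$ is convex and often nondifferentiable. The method of multipliers solves (1) by ascent in the dual domain [1]. Following Güler [2], several accelerated versions with an $\mathcal O(1/k^2)$ dual rate have been developed [3], [4].

Fazlyab, Koppel, Ribeiro, and Preciado [5] derived a version that couples a dual ascent step with a Bregman mirror step. Their main result [5, Theorem 2] is that it attains this rate without strong convexity or smoothness of $f$. They show that the augmented dual function has a Lipschitz gradient, and then invoke the estimate-sequence analysis of Wibisono, Wilson, and Jordan [6, Corollary 3.5].

The shortest earlier route that we know replaces this last step by the Lyapunov analysis of Wilson, Recht, and Jordan [7, Proposition 5 and Lemma 6]. Other short proofs of acceleration [8], [9], [10, §4.5] treat schemes with one gradient per iteration. They do not apply as written to the method of [5], whose two steps use gradients at different points. Both [6] and [7] extract a negative Bregman term from the mirror step and use it to absorb an error through Young's inequality.

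This raises a question: *is the negative Bregman term needed at all?* We show that it is not. For all parameters allowed in [5], the error already has the right sign. The method can therefore be analyzed as simply as an implicit scheme (Section III-A). Checking the sign takes one elementary inequality for the augmented Lagrangian, which also bounds the constraint violation (Section III-B). The same approach proves the second-order result [5, Theorem 3] (Section III-C). We neither use nor reprove the continuous-time results of [5].

The tools are known. The function on which we induct is Nesterov's estimate function [11]. The induction is the "be-the-leader" argument of Kalai and Vempala [12], and online learning has been applied to acceleration in [13], [14]. Balancing a gradient step against a mirror step is the theme of [15]. Closest to our sign condition is the work of Diakonikolas and Orecchia [16, Lemma 2.3]. They bound the discretization error by an inner product minus a Bregman term, and note that the inner product vanishes for the implicit Euler scheme (see also [7, Proposition 4]). For their explicit method they use the Bregman term. Our contribution is the observation that this inner product is nonpositive for the explicit methods of [5], together with the short proof that results.

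## II. The Constrained Problem and Its Dual

### A. Notation and preliminaries

Vector norms are Euclidean and matrix norms are spectral. The mirror map $\psi\colon\mathbb R^m\to\mathbb R$ is convex and differentiable, with Bregman divergence

$$D_\psi(\mu,\lambda)=\psi(\mu)-\psi(\lambda)-\nabla\psi(\lambda)^\top(\mu-\lambda)\ge0 .$$

### B. Problem statement

Throughout, $f\colon\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and convex, $A\in\mathbb R^{m\times n}$ has arbitrary rank, and $p^\star$ is finite. For $\rho\ge0$, the augmented Lagrangian and its dual function are

$$\mathcal L_\rho(x,\lambda)=f(x)+\lambda^\top(Ax-b)+\frac\rho2\|Ax-b\|^2,\qquad d(\lambda)=\inf_x\mathcal L_\rho(x,\lambda). \tag{2}$$

**Assumption 1 (Optimal Multiplier)** *There is a $\lambda^\star\in\mathbb R^m$ with $d(\lambda^\star)=p^\star$.*

This follows from Slater's condition, which is invoked in [5, §II-B]. Indeed, if some feasible point lies in the relative interior of $\operatorname{dom}f$, then such a $\lambda^\star$ exists for $\rho=0$ [17, Theorem 28.2]. It also serves for $\rho>0$, because $d$ is nondecreasing in $\rho$ and never exceeds $p^\star$.

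**Assumption 2 (Mirror Map of Order $p$)** *For all $\mu,\lambda\in\mathbb R^m$,*

$$D_\psi(\mu,\lambda)\ge\frac1p\|\mu-\lambda\|^p. \tag{3}$$

For $p=2$ this is 1-strong convexity. Condition (3) is left implicit in [5], but it is a hypothesis of the corollary of [6] applied there. Appendix V-C shows that the $\mathcal O(1/k^2)$ rate can fail if either assumption is dropped.

We now recall the method, which is Algorithm 1 of [5].

---

**Algorithm 1** Accelerated Method of Multipliers [5]

**Require:** $\rho,N,C>0$ and $\lambda_0=\mu_{-1}\in\mathbb R^m$. Set $w_k=2C\rho k$ and $W_k=w_0+\dots+w_k=C\rho k(k+1)$.

**for** $k=0,1,2,\dots$ **do**

$$x_{k+1}\in\operatorname*{argmin}_x\mathcal L_\rho(x,\lambda_k),\qquad g_k=Ax_{k+1}-b, \tag{4a}$$

$$\nu_k=\lambda_k+\frac\rho N g_k, \tag{4b}$$

$$y_{k+1}\in\operatorname*{argmin}_y\mathcal L_\rho(y,\nu_k),\qquad h_k=Ay_{k+1}-b, \tag{4c}$$

$$\mu_k=\operatorname*{argmin}_\mu\{-w_kh_k^\top\mu+D_\psi(\mu,\mu_{k-1})\}, \tag{4d}$$

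$$\lambda_{k+1}=\frac{W_k\nu_k+w_{k+1}\mu_k}{W_{k+1}}. \tag{4e}$$

**end for**

---

The coefficients in (4e) are $k/(k+2)$ and $2/(k+2)$. As in [5], the minimizers in (4a) and (4c) are assumed to exist, and any choice among them is allowed. Under Assumption 2, step (4d) has a unique solution, and

$$\mu_0=\lambda_0,\qquad \nabla\psi(\mu_k)-\nabla\psi(\mu_{k-1})=w_kh_k\quad(k\ge1). \tag{5}$$

## III. Dual Acceleration by Comparison of Two Steps

### A. A sign condition

The following statement does not depend on how $\nu_k$ is computed.

**Proposition 1** *Let $\rho\ge0$, let $w_1,w_2,\dots$ be any positive weights, and put $W_k=w_1+\dots+w_k$, $W_0=0$. Suppose that* (4c), (4e), *and* (5) *hold, and that*

$$w_k\,h_k^\top(\mu_k-\mu_{k-1})\le W_k\,h_k^\top(\nu_k-\lambda_k)\qquad\text{for all }k\ge1. \tag{6}$$

*Then, for all $k\ge1$ and $\lambda\in\mathbb R^m$,*

$$d(\lambda)-d(\nu_k)\le D_\psi(\lambda,\lambda_0)/W_k. \tag{7}$$

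*Proof:* The function $\ell_k=\mathcal L_\rho(y_{k+1},\cdot)$ is affine with slope $h_k$. By the definition of $d$, we have $\ell_k\ge d$, with equality at $\nu_k$. The concave function

$$\Phi_k(\lambda)=\sum_{i=1}^kw_i\ell_i(\lambda)-D_\psi(\lambda,\lambda_0)$$

has zero gradient at $\mu_k$ by (5), so $\mu_k$ maximizes it.

We claim that $\Phi_k\le W_kd(\nu_k)$ everywhere. For $k=0$ this says $D_\psi\ge0$. If the claim holds for $k-1$, then $\Phi_{k-1}\le W_{k-1}\ell_k(\nu_{k-1})$ everywhere, since $d\le\ell_k$. Hence

$$\begin{aligned}
\max\Phi_k&=\Phi_{k-1}(\mu_k)+w_k\ell_k(\mu_k)\\
&\le W_{k-1}\ell_k(\nu_{k-1})+w_k\ell_k(\mu_k)\\
&=W_k\ell_k(\lambda_k)+w_kh_k^\top(\mu_k-\mu_{k-1})&&\text{by (4e)}\\
&\le W_k\ell_k(\nu_k)=W_kd(\nu_k)&&\text{by (6)}.
\end{aligned} \tag{8}$$

This proves the claim, and (7) follows from $W_kd(\lambda)-D_\psi(\lambda,\lambda_0)\le\Phi_k(\lambda)$. ■

To interpret (6), recall that $\lambda_k$ averages $\nu_{k-1}$ with the old mirror point $\mu_{k-1}$. An implicit scheme would use the new point $\mu_k$ in this average. Condition (6) says that $\nu_k$ is at least as good as that implicit average, as measured by $\ell_k$.

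### B. The method of multipliers: $p=2$

Convexity of $f$ enters only through the following standard inequality.

**Lemma 1** *If $y$ minimizes $\mathcal L_\rho(\cdot,\nu)$, then for every $x\in\mathbb R^n$,*

$$\mathcal L_\rho(x,\nu)-\mathcal L_\rho(y,\nu)\ge\frac\rho2\|Ax-Ay\|^2. \tag{9}$$

*Proof:* See Appendix V-A. ■

We can now prove the main theorem of [5].

**Theorem 1 (Accelerated Method of Multipliers)** *Let Assumptions 1 and 2 hold with $p=2$, and let $\rho>0$, $N\ge1$, and $0<C\le1/(4N)$. Then the iterates of Algorithm 1 satisfy, for all $k\ge1$,*

$$\frac\rho2\|Ay_{k+1}-b\|^2\le p^\star-d(\nu_k)\le\frac{D_\psi(\lambda^\star,\lambda_0)}{C\rho\,k(k+1)}. \tag{10}$$

*The left inequality also holds for $k=0$.*

*Proof:* For feasible $x$, inequality (9) at $\nu_k$ reads $f(x)-d(\nu_k)\ge\frac\rho2\|h_k\|^2$. Taking the infimum over such $x$ gives the left inequality. For the right one, it suffices to verify (6) and set $\lambda=\lambda^\star$ in (7).

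*The ascent step.* Apply (9) at $\nu_k$ with $x=x_{k+1}$, and at $\lambda_k$ with $x=y_{k+1}$. Adding the two gives

$$(\nu_k-\lambda_k)^\top(g_k-h_k)\ge\rho\|g_k-h_k\|^2 .$$

By (4b) and $N\ge1$, this implies $g_k^\top(g_k-h_k)\ge\|g_k-h_k\|^2$, that is, $h_k^\top g_k\ge\|h_k\|^2$. Therefore

$$W_k\,h_k^\top(\nu_k-\lambda_k)\ge\frac{\rho W_k}{N}\|h_k\|^2. \tag{11}$$

*The mirror step.* Put $\delta=\mu_k-\mu_{k-1}$. Adding (3) for the two orderings of $\mu_k,\mu_{k-1}$ and using (5) gives $\|\delta\|^2\le w_kh_k^\top\delta$. By the Cauchy–Schwarz inequality, $\|\delta\|\le w_k\|h_k\|$, and so

$$w_k\,h_k^\top(\mu_k-\mu_{k-1})\le w_k^2\|h_k\|^2. \tag{12}$$

Since $w_k^2=4C^2\rho^2k^2\le4C\rho W_k\le\rho W_k/N$, inequalities (11) and (12) give (6). ■

The statement in [5] requires $N>1$ and $C\le1/(8N)$. Theorem 1 contains that range, and it also covers the choice $N=1$, $C=1/8$ used in the experiments of [5]. The bound (10) has the same constant as [6, Theorem 3.1], and the weight condition $w_k^2\le\rho W_k/N$ matches [7, Eq. (29)].

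**Remark 1 (What Has Been Removed)** The whole proof consists of Proposition 1, Lemma 1, and the argument above. The table compares it with the route through [5] and [7].

| Task | Route through [5] and [7] | Present proof |
|---|---|---|
| Regularity | Subgradient optimality conditions, Danskin's theorem, and co-coercivity, giving a Lipschitz $\nabla d$ | Inequality (9) |
| Ascent step | Progress lemma for smooth functions | Sum of two copies of (9) |
| Constraint violation | Quadratic bound on $d$, optimized over the step | (9) at a feasible point |
| Mirror step | Three-point identity, strong convexity, and Young's inequality | Strong convexity and Cauchy–Schwarz |
| Accumulation over $k$ | Lyapunov difference with a Bregman remainder | Induction (8), with no remainder |

### C. The dual Newton method: $p=3$

Proposition 1 also applies to the second-order method of [5]. In this subsection $\rho=0$ and $A\ne0$.

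**Assumption 3 (Primal Regularity)** *The function $f$ is twice continuously differentiable on $\mathbb R^n$, satisfies $\nabla^2f\succeq m_fI$ with $m_f>0$, and has a $C_f$-Lipschitz Hessian with $C_f>0$.*

Put $L_2=C_f\|A\|^3/m_f^3$ and $\varepsilon=2/L_2$. Algorithm 2 of [5] is the iteration (4) with weights

$$w_k=3C\varepsilon k(k+1),\qquad W_k=C\varepsilon k(k+1)(k+2),$$

and with (4b) replaced by $\nu_k=\lambda_k+s_k$, where

$$s_k\in\operatorname*{argmax}_s\Big\{\nabla d(\lambda_k)^\top s+\frac12s^\top\nabla^2d(\lambda_k)s-\frac N{3\varepsilon}\|s\|^3\Big\}. \tag{13}$$

Here we follow the general scheme [5, Eq. (24)]. The quadratic term is printed with the opposite sign in [5, Eq. (32c)].

**Lemma 2** *Let Assumption 3 hold, let $N>1$, and put $\kappa=\sqrt{N^2-1}/N^2$. Then $d$ is twice continuously differentiable, and*

$$h_k^\top(\nu_k-\lambda_k)\ge\Big(\frac34\kappa\varepsilon\|h_k\|^3\Big)^{1/2}. \tag{14}$$

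*Proof:* See Appendix V-B. ■

**Theorem 2 (Accelerated Dual Newton Method)** *Let Assumptions 2 and 3 hold with $p=3$, and let $N>1$ and $0<C\le\sqrt{N^2-1}/(108N^2)$. Then an optimal multiplier $\lambda^\star$ exists, and the method above satisfies, for all $k\ge1$,*

$$\frac{m_f}{2\|A\|^2}\|Ay_{k+1}-b\|^2\le p^\star-d(\nu_k)\le\frac{D_\psi(\lambda^\star,\lambda_0)}{C\varepsilon\,k(k+1)(k+2)}. \tag{15}$$

*Proof:* Slater's condition holds because $\operatorname{dom}f=\mathbb R^n$, so $\lambda^\star$ exists. For feasible $x$, strong convexity of $\mathcal L_0(\cdot,\nu_k)$ gives

$$f(x)-d(\nu_k)\ge\frac{m_f}2\|x-y_{k+1}\|^2\ge\frac{m_f}{2\|A\|^2}\|h_k\|^2,$$

which proves the left inequality.

With $\delta=\mu_k-\mu_{k-1}$, relations (3) and (5) give $\frac23\|\delta\|^3\le w_kh_k^\top\delta$, so $\|\delta\|^2\le\frac32w_k\|h_k\|$. Since $w_k^3/W_k^2\le27C\varepsilon\le\kappa\varepsilon/4$,

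$$\frac{w_k}{W_k}h_k^\top\delta\le\Big(\frac{3w_k^3}{2W_k^2}\|h_k\|^3\Big)^{1/2}\le\Big(\frac38\kappa\varepsilon\|h_k\|^3\Big)^{1/2}.$$

Together with (14), this gives (6), and Proposition 1 gives the right inequality. ■

## IV. Conclusion

Under the stated assumptions, both discrete-time methods of [5] satisfy the sign condition (6), and their rates follow from the induction (8). For the method of multipliers, the sign condition needs only inequality (9) and strong convexity of the mirror map. This proves the $\mathcal O(1/k^2)$ theorem over its full parameter range, without differentiating the dual function or invoking an earlier acceleration theorem.

## V. Appendix

### A. Proof of Lemma 1

The function $F(x)=\mathcal L_\rho(x,\nu)-\frac\rho2\|Ax-Ay\|^2$ is $f$ plus an affine function, so it is convex. For $0<t\le1$, convexity of $F$ and minimality of $y$ give

$$F(x)-F(y)\ge\frac{F(y+t(x-y))-F(y)}t\ge-\frac{\rho t}2\|Ax-Ay\|^2 .$$

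Letting $t\to0$ yields $F(x)\ge F(y)$, which is (9). ■

### B. Proof of Lemma 2

We first repeat the computation of [5, Lemmas 1 and 4]. The unique minimizer $\bar x(\lambda)$ of $\mathcal L_0(\cdot,\lambda)$ solves $\nabla f(\bar x)+A^\top\lambda=0$. Write $H_\lambda=\nabla^2f(\bar x(\lambda))$. By the implicit function theorem, $\bar x$ is continuously differentiable with Jacobian $-H_\lambda^{-1}A^\top$, so it is $(\|A\|/m_f)$-Lipschitz. The chain rule gives

$$\nabla d(\lambda)=A\bar x(\lambda)-b,\qquad\nabla^2d(\lambda)=-AH_\lambda^{-1}A^\top .$$

The identity $H_\lambda^{-1}-H_\nu^{-1}=H_\lambda^{-1}(H_\nu-H_\lambda)H_\nu^{-1}$ then shows that $\nabla^2d$ is $L_2$-Lipschitz.

The rest follows the argument of [18, Lemma 6] and [6, Lemma 3.2], with a larger constant than the one stated in [6]. Write $s=s_k$, $r=\|s\|$, and $h=h_k=\nabla d(\nu_k)$. Optimality in (13) gives

$$\nabla d(\lambda_k)+\nabla^2d(\lambda_k)s=Nrs/\varepsilon .$$

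By Taylor's theorem, the left side is within $L_2r^2/2=r^2/\varepsilon$ of $h$. Hence $\|\varepsilon h-Nrs\|\le r^2$. If $r=0$, then $h=0$ and (14) holds. Otherwise, squaring gives

$$2N\varepsilon r\,h^\top s\ge3\cdot\frac{\varepsilon^2\|h\|^2}3+(N^2-1)r^4\ge4\Big(\frac{\varepsilon^2\|h\|^2}3\Big)^{3/4}(N^2-1)^{1/4}r,$$

where the last step is the arithmetic–geometric mean inequality for four terms. Thus $h^\top s\ge(4\cdot3^{-3/2}\kappa\varepsilon\|h\|^3)^{1/2}$, and $4\cdot3^{-3/2}>3/4$. ■

### C. Assumptions 1 and 2 cannot be dropped

These examples are not used in the proofs. In both, $x=(u,v)\in\mathbb R^2$, the constraint is $u=0$, and $p^\star=0$. We take $\rho=1$, $N=2$, and $C=1/16$, which are admissible in [5]. Then $w_k=k/8$.

*Without Assumption 2.* Let $f=0$, $\psi(\mu)=\mu^2/160$, and $\lambda_0=1$. Then $d(\lambda)=-\lambda^2/2$, $\nu_k=\lambda_k/2$, and $\mu_k-\mu_{k-1}=-10k\nu_k$. Step (4e) reads $2(k+2)\nu_{k+1}=k\nu_k+2\mu_k$. Subtracting consecutive instances gives

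$$2(k+2)\nu_{k+1}=(2-17k)\nu_k-(k-1)\nu_{k-1}\qquad(k\ge1).$$

Since $\nu_0=\nu_1=1/2$, induction yields $|\nu_{k+1}|\ge\frac{16k-1}{2k+4}|\nu_k|\ge2|\nu_k|$ for $k\ge1$. Hence $p^\star-d(\nu_k)\to\infty$.

*Without Assumption 1.* Let $f(u,v)=-2\sqrt u$ for $u\ge0$, and $f=+\infty$ otherwise. Take $\psi(\mu)=\mu^2/2$ and $\lambda_0=0$. A minimizer of $\mathcal L_1(\cdot,\lambda)$ has $u>0$ and satisfies

$$\lambda=u^{-1/2}-u,\qquad p^\star-d(\lambda)=\sqrt u+u^2/2 .$$

All residuals are positive, so all dual iterates are nonnegative, and therefore $g_k\le1$.

Suppose that $p^\star-d(\nu_k)=\mathcal O(k^{-2})$. Then $h_k=\mathcal O(k^{-4})$, so $\mu_k=\sum_{i\le k}w_ih_i$ is bounded. From $\nu_k\le\max\{\nu_{k-1},\mu_{k-1}\}+1/2$ we obtain $\nu_k=\mathcal O(k)$. But $\nu_k=h_k^{-1/2}-h_k$ grows at least quadratically, a contradiction. ■
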